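\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{hyp}{Subset Sum Hypothesis}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\col}{\mathbf{a}}

\begin{document}
\title{Summary Based Compressed Sensing\\ with Asymptotically No Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khajehnejad, Yoo, Anandkumar and Hassibi recover a random $k$-sparse vector of length $N$, whose nonzero values have distinct subset sums, from $\OO(k\log N\log\log N)$ low order summaries in time $\poly(k\log N)$. For the same signals, and again in time $\poly(k\log N)$, we show that $(1+o(1))k+\OO(\sqrt{k}\log N)$ explicit summaries suffice whenever $k\le N^{1-\delta}$. The oversampling factor therefore tends to one as soon as $k/\log^2N\to\infty$. The first term is optimal, including its constant. The exponent $1/2$ in the second term is optimal among efficiently computable binary matrices with polynomial time decoders, under a hardness assumption for random low density subset sum. The main tool is that lattice reduction determines most of the unknowns in a subset sum problem on about $\sqrt k$ numbers, drawn at random from \emph{any} $k$ numbers with distinct subset sums.
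\end{abstract}

\section{Introduction}

With measurement matrices of arbitrary real entries, a $k$-sparse vector can be recovered from $2k$ measurements by Prony's method. In many applications, however, a measurement can only be a sum of entries of the signal, and often it must be a marginal: the total weight of the states in which a few features take given values. Khajehnejad, Yoo, Anandkumar and Hassibi \cite{KYAH} call such measurements \emph{summaries}. Their main result concerns randomly supported vectors that are \emph{distinguishable}, meaning that the nonzero values have distinct subset sums. Their SSII algorithm recovers these vectors from $\OO(k\log N\log\log N)$ summaries in time $\poly(k\log N)$. For nonnegative vectors, their Mix and Match algorithm needs only $2\log N+\OO(k\log k)$ summaries, but its running time is exponential in $k$.

We show that sublinear time decoding does not require $\log N$ measurements per nonzero entry. For $k\le N^{1-\delta}$ we give explicit summaries, numbering
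\begin{equation}\label{eq:main}
M\le(1+o(1))\,k+\OO(\sqrt{k}\,\log N),
\end{equation}
from which a random distinguishable vector is recovered with high probability in time $\poly(k\log N)$ (Theorem~\ref{thm:main}). The values are only assumed to be distinguishable. They need not be random, generic or positive, and they may be integers of $\OO(k)$ bits. The range of $k$ is also larger than in \cite{KYAH}, whose error bound for SSII is nontrivial only for $k<N^{1/4}$. After a random relabeling, the same bound holds for binary matrices and every fixed support. Conversely, $k$ measurements are always necessary, and replacing $\sqrt k$ by $k^{1/2-\epsilon}$ in \eqref{eq:main} would give an efficient attack on random subset sum well beyond the reach of known lattice algorithms.

Several earlier results should be compared with \eqref{eq:main}. For distinguishable signals, also called dissociated signals, Mendoza-Smith and Tanner \cite{MT} use $\OO(k\log(N/k))$ binary measurements and time at least linear in $N$. The sparse Walsh--Hadamard transform of Scheibler, Haghighatshoar and Vetterli \cite{SHV}, whose hashing is closely related to summaries, takes $\OO(k\log(N/k))$ samples for random supports. Bshouty and Mazzawi \cite{BM} show that $\Theta(k+k\log(N/k)/\log k)$ binary measurements are necessary and sufficient for determining all $k$-sparse vectors, regardless of decoding time. Constant oversampling is known for verification decoding when $k$ is proportional to $N$ \cite{ZP}, and for matrices whose nonbinary entries encode the column index \cite{LYPPR}. For $k\le N^{1-\delta}$, the bound \eqref{eq:main} is smaller than that of \cite{BM} by a factor of order $\min(\sqrt k,\log N)/\log k$. This is possible because our guarantee, like the main one in \cite{KYAH}, is a weak one: it holds with high probability rather than for all signals at once.

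The plan of finding the values first and locating them through subset sums is that of Mix and Match, which follows Jagabathula and Shah \cite{JS}. Solving subset sum by lattice reduction is due to Lagarias and Odlyzko \cite{LO}; see \cite{JW} for a recent improvement and \cite{GZ} for an application to regression. Those analyses draw the weights at random from a large range. Here the weights are the signal values, which are adversarial, and only their partition into bins is random.

Our results are asymptotic and concern noiseless measurements. The $o(1)$ term decays slowly and the construction needs very large $k$, so we make no claim about practical performance.

\section{Measurement Structures}\label{sec:meas}

Logarithms are binary, $N=2^n$, and $[n]=\{1,\dots,n\}$. The entries of $\x\in\R^N$ are indexed by \emph{labels} $\bb\in\{0,1\}^n$, and $\bb(S)$ is the restriction of $\bb$ to $S\subseteq[n]$.

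\begin{definition}[\cite{KYAH}]
A summary is a pair $(S,\cc)$ with $S\subseteq[n]$ and $\cc\in\{0,1\}^{S}$. Its measurement is $\sum_{\bb:\,\bb(S)=\cc}x_\bb$. A summary codebook is specified by a family of subsets $S$ of one size, called its order, and contains all $2^{|S|}$ summaries of each subset. It is complete if the family contains every subset of that size.
\end{definition}

As in the Mix and Match scheme, our matrix is a stack of codebooks of different orders.

\begin{definition}
Real numbers $v_1,\dots,v_{k'}$ are distinguishable if their $2^{k'}$ subset sums are distinct. A random distinguishable $k$-sparse vector is obtained by fixing any such list with $k'\le k$ and placing $v_i$ at the label $\bb_i$, where $\bb_1,\dots,\bb_{k'}$ are uniformly random distinct labels.
\end{definition}

We call the indices $i\in[k']$ \emph{items}. Their values are distinct and nonzero. The decoder knows $k$ and $N$, but not the values.

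Fix $0<\delta<1$ and let $k\le N^{1-\delta}$. In this section and the next, $k$ is assumed to exceed a sufficiently large constant $k_0(\delta)$. Put
\[
L=\log k,\quad h=\lceil L/4\rceil,\quad \ell=\min(n,5h^2),\quad d=\lfloor\tfrac18\log L\rfloor,\quad q=2^d .
\]
The first $\ell$ bits of a label are its \emph{prefix}, and the others are its \emph{suffix}. Define integers $w_1>w_2>w_3$ by
\[
q^3\le\mu:=k2^{-w_1}<2q^3,\qquad L^3\le\nu:=k2^{-w_2}<2L^3,\qquad 2^{\sqrt q}\le k2^{-w_3}<2^{\sqrt q+1}.
\]
The prefixes that share their first $w_1$, $w_2$ or $w_3$ bits form a \emph{group}, a \emph{cell} or a \emph{region}, respectively. Thus a region is a union of cells, and a cell is a union of groups. Finally, let
\[
u=\lceil(1+1/q)\mu\rceil,\qquad r=\Big\lceil\frac{u}{q-d-4}\Big\rceil,\qquad \sigma=\lceil8L^4\rceil,\qquad t=\lceil\log(\sigma+1)\rceil .
\]
Note that $u\le2\mu$ and $q^2\le r=\OO(q^2)$.

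\medskip\noindent\textbf{\emph{Prefix Codebooks.}}
Let $I_1,\dots,I_r$ be consecutive disjoint blocks of $d$ positions that follow position $w_1$. They lie in $[\ell]$, since $w_1\le L$, $rd=o(L)$ and $\ell\ge L/(1-\delta)$. We use three codebooks, with the following subsets:
\begin{align*}
\C_1&:\quad [w_1]\cup I_a, && 1\le a\le r,\\
\C_2&:\quad [w_2]\cup\{j\}, && w_2<j\le\ell,\\
\C_3&:\quad [w_3]\cup S, && S\subseteq[\ell]\setminus[w_3],\ |S|=2t .
\end{align*}
The first reveals the values in most groups. The second reveals the prefixes in most cells. The third corrects the few errors left in each region.

\medskip\noindent\textbf{\emph{Suffix Codebooks.}}
If $n>\ell$, take consecutive disjoint blocks $P_0,\dots,P_{h+1}\subseteq[\ell]$ with
\[
|P_a|=2h+4-a\quad(0\le a<h),\qquad |P_h|=|P_{h+1}|=2h .
\]
They fit, since their total size is at most $2h^2+8h\le5h^2$. The codebook $\D_a$ has the subsets $P_a\cup\{j\}$ for $\ell<j\le n$.

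\medskip
Let $A$ be the binary matrix formed by all these codebooks. It is deterministic, and each of its summaries has order at most $\log k$. Its rows are counted in Section~\ref{sec:bounds}.

\section{Recovery Algorithms}\label{sec:alg}

We first describe a test that reads one bit of a label from a subset sum. We then use it in two algorithms, one for the values and prefixes and one for the suffixes. Running times count arithmetic operations and comparisons on real numbers. The algorithms use only linear algebra and lattice reduction, so for rational measurements their bit complexity is also polynomial in the input length.

We use the negative association of balls and bins \cite{DR} in the following form. Suppose the items receive independent labels. Let $f_1,\dots,f_J$ be nonnegative functions attached to disjoint sets of labels. Suppose each depends only on which items carry which labels of its own set, and does not decrease when an item is added to that set. Then
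\begin{equation}\label{eq:NA}
\E\prod_j f_j\le\prod_j\E f_j .
\end{equation}

\subsection{The Bit Test}

The first lemma combines the rounding method of Frank and Tardos \cite{FT} with the lattice of \cite{LO}. We need two classical polynomial time algorithms.
\begin{enumerate}
\item Given $\zeta\in\mathbb{Q}^m$ and a rational $0<\eta<1$, one finds $p\in\Z^m$ and an integer $1\le\tau\le2^{m(m+1)/4}\eta^{-m}$ with $\|\tau\zeta-p\|_\infty\le\eta$ \cite[Proposition 1.39]{LLL}.
\item Given a basis of an integer lattice of rank $s$ and a rational target, one finds a lattice point whose Euclidean distance to the target is at most $2^{s/2}$ times the minimum \cite{Babai}.
\end{enumerate}

\begin{lem}\label{lem:test}
There is a deterministic procedure that takes reals $\omega_1,\dots,\omega_s,y$, uses $\poly(s)$ operations, and has the following properties. It accepts if $y$ is a subset sum of the $\omega_j$. If it accepts, then $y=\sum_j\alpha_j\omega_j$ for some integers $|\alpha_j|\le2^s$.
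\end{lem}
\begin{proof}
For $s=0$, accept if and only if $y=0$. Otherwise let $\xi=(\omega_1,\dots,\omega_s,y)$ and $D=s2^s+1$. We first find an integer matrix $H$ such that
\begin{equation}\label{eq:round}
\beta\cdot\xi=0\iff H\beta=0\qquad\text{for all }\beta\in\Z^{s+1}\text{ with }\|\beta\|_1\le D .
\end{equation}
If $\xi=0$, no rows are needed. Otherwise scale so that $\|\xi\|_\infty=1$. Let $\Gamma=2^{(s+1)^2}(4D)^{s+1}$, and find by bisection a dyadic vector $\zeta$ with $\|\zeta-\xi\|_\infty\le1/(4D\Gamma)$. The first algorithm above, with $\eta=1/(4D)$, gives $p$ and $1\le\tau\le\Gamma$ such that $\xi'=\tau\xi-p$ satisfies $\|\xi'\|_\infty\le1/(2D)$.

In the identity $\tau\,\beta\cdot\xi=\beta\cdot p+\beta\cdot\xi'$, the first term on the right is an integer and the second has modulus at most $1/2$. Hence $\beta\cdot\xi=0$ if and only if both vanish. We make $p$ a row of $H$ and continue with $\xi'$. Wherever $\xi_j\in\{0,\pm1\}$ we have $\xi'_j=0$, so the support shrinks. The process ends with at most $s+1$ rows, whose entries have $\poly(s)$ bits. (For rational input in the bit model, one can simply let $H$ be $\xi$ with its denominators cleared.)

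Write $H=(H_0\mid g)$, where $g$ is the last column, and let $W=2^s+1$. Apply the second algorithm to the lattice $\{(\alpha,WH_0\alpha):\alpha\in\Z^s\}$ and the target $(0,Wg)$. Accept if the point found is within distance $2^s$. If $y$ is a subset sum, then by \eqref{eq:round} the minimum distance is at most $\sqrt s\le2^{s/2}$, so we accept. If we accept, then $\|\alpha\|_\infty\le2^s$ and $H_0\alpha=g$. Applying \eqref{eq:round} to $\beta=(\alpha,-1)$ gives $y=\sum_j\alpha_j\omega_j$.
\end{proof}

For a set $R$ of items, define
\[
\Lambda(R)=\Big\{\sum_{j\in R}\alpha_jv_j\ :\ \alpha_j\in\Z,\ |\alpha_j|\le2^{|R|+1}\Big\}.
\]
We say that an item $i\in T$ is \emph{blocked in $T$} if $v_i\in\Lambda(T\setminus\{i\})$. An item blocked in $T$ is blocked in every superset of $T$.

Suppose we know the values of the items in $T$ and a sum $y=\sum_{j\in T}\theta_jv_j$ with unknown $\theta_j\in\{0,1\}$. The \emph{bit test} for $i\in T$ runs Lemma~\ref{lem:test} on the values of $T\setminus\{i\}$, once with the target $y$ and once with the target $y-v_i$. The target $y-\theta_iv_i$ is always accepted. If exactly one target is accepted, the test returns the corresponding bit, and otherwise it is undecided. If both are accepted, subtracting the two representations shows that $i$ is blocked in $T$. Thus \emph{the test never errs, and it decides every item that is not blocked}, whatever the bits $\theta_j$ are.

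Distinguishable values can satisfy many short integer relations. For example, the reciprocals $v_i=1/p_i$ of distinct primes satisfy $p_iv_i=p_jv_j$. The test is obstructed only by relations in which $v_i$ has coefficient one, and such relations are always rare.

\begin{lem}\label{lem:blocked}
Throw the items of a set $U$ independently and uniformly into $B\ge2$ bins, and put $\lambda=|U|/B$. The number $Z$ of items that are blocked in their own bins satisfies
\[
\E Z\le16(\lambda^2+\lambda),\qquad \operatorname{Var}Z\le B(\lambda^2+\lambda).
\]
\end{lem}
\begin{proof}
We first show, by the usual counting argument for distinct subset sums, that $\Lambda(R)$ contains at most $8s^2$ of the values, where $s=|R|$. This is clear for $s=0$. Suppose $s\ge1$ and $m=8s^2$ of the values lie in $\Lambda(R)$. Their $2^m$ subset sums are distinct. Each is an integer combination of $(v_j)_{j\in R}$ with coefficients of modulus at most $m2^{s+1}$. Hence $2^m\le(m2^{s+3})^s$, that is, $8s\le s+6+2\log s$. This is false for all $s\ge1$.

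Let $\rho(R)=B^{-|R|}(1-1/B)^{|U|-|R|}$ be the probability that a given bin contains exactly the set $R$. For $i\notin R$, the other items in the bin of $i$ form the set $R$ with probability $\rho(R)/(1-1/B)\le2\rho(R)$. Therefore
\[
\E Z\le2\sum_{R\subseteq U}\rho(R)\,\big|\{i:v_i\in\Lambda(R)\}\big|\le16\sum_{R\subseteq U}\rho(R)|R|^2\le16(\lambda^2+\lambda).
\]
The number of blocked items in a bin does not decrease when an item is added. By \eqref{eq:NA}, these numbers have nonpositive covariances for distinct bins. Each is at most the size of its bin, so its second moment is at most $\lambda^2+\lambda$. The variance bound follows.
\end{proof}

In particular, when $B$ is a large constant multiple of $\sqrt{|U|}$, only a small fraction of the items are blocked. This is the source of the factor $\sqrt k$ in \eqref{eq:main}.

\subsection{Value and Prefix Identification}

The \emph{inner label} of item $i$ is $\cc_i=(\bb_i(I_1),\dots,\bb_i(I_r))$, viewed as an element of $[q]^r$. For $\cc\in[q]^r$, let $\col(\cc)\in\{0,1\}^{rq}$ be the concatenation of the $r$ corresponding unit vectors. The measurements of $\C_1$ give, for every group $G$, the vector
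\[
\y_G=\sum_{i\text{ in }G}v_i\,\col(\cc_i).
\]
Let $\F$ be the family of all sets of at most $u$ inner labels, and let $V_F$ be the real span of $\{\col(\cc):\cc\in F\}$. Since
\[
|\F|\le(q^r+1)^u=2^{\OO(q^5d)}=k^{o(1)},
\]
we can search $\F$ exhaustively for the sparsest explanation of $\y_G$.

Call a list of inner labels \emph{rigid} if its vectors $\col(\cc)$ are linearly independent over $\R$ and their span contains no other vector of the form $\col(\cc)$. Sublists of rigid lists are rigid. The next lemma is an analogue of Odlyzko's theorem on random sign vectors \cite{Odlyzko}. Identifying hidden binary vectors from their span is also the idea behind the attack of Nguyen and Stern \cite{NS} on hidden subset sums.

\begin{lem}\label{lem:rigid}
A list of at most $u$ independent uniform inner labels is rigid with probability at least $1-2^{-q}$.
\end{lem}
\begin{proof}
If the list is not rigid, there is a linear relation with coprime integer coefficients among its vectors and at most one further vector $\col(\cc)$, with $\cc$ outside the list. Reduce it modulo two. Some nonempty set of members of the list then sums to $0$ or to $\col(\cc)$, and this set cannot be a single member. So there are $j\ge2$ members whose sum modulo two has weight at most one in each of the $r$ blocks.

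For $j$ given members, this has probability $\pi_j^r$, where $\pi_j$ is the probability that a sum of $j$ random unit vectors of $\mathbb F_2^q$ has weight at most one. The sum of the first $j-1$ vectors is zero with probability at most $1/q$. If it is nonzero, at most two choices of the last vector give weight at most one. Hence $\pi_j\le3/q$.

The parity of the weight is determined by $j$, so at most $q$ vectors of weight at most one are possible sums. For $j\ge qd$, Fourier inversion on $\mathbb F_2^q$ gives
\[
\pi_j\le q2^{-q}\sum_{i=0}^q\binom qi\Big|1-\frac{2i}q\Big|^j\le2q2^{-q}\big(1+e^{-2j/q}\big)^q\le2eq2^{-q}\le2^{d+3-q}.
\]
By the union bound, the failure probability is at most $u^{qd}(3/q)^r+2^{u-r(q-d-3)}$. The second term is at most $2^{-r}$ by the choice of $r$. So is the first, since $u^{qd}=2^{\OO(qd^2)}$ and $r\ge q^2$. Finally, $2^{1-r}\le2^{-q}$.
\end{proof}

Some groups will be decoded wrongly, and the resulting error vector need not be distinguishable. We correct it with a strong recovery guarantee for arbitrary values. The argument is a form of Prony's method, similar to syndrome decoding of Reed--Muller codes \cite{KP}. Its first step is the isolation bound of \cite[Lemma 4.1]{KYAH}.

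\begin{lem}\label{lem:correct}
Let $m\ge2t$ and $2^t>\sigma$. Every real vector $\z$ indexed by $\{0,1\}^m$ with at most $\sigma$ nonzero entries can be recovered in $m^{\OO(t)}$ operations from the complete codebook of order $2t$.
\end{lem}
\begin{proof}
We claim that every function on a set of at most $2^t$ binary sequences agrees there with a polynomial of degree at most $t$. Otherwise, some nonzero function $\psi$ on the set is orthogonal to all such polynomials. Starting from the support of $\psi$, repeatedly choose a bit on which the remaining points differ, and keep the smaller side. One point remains after at most $t$ steps. The indicator of the chosen bit values has degree at most $t$ and is not orthogonal to $\psi$, a contradiction.

Let $X$ be the support of $\z$. The measurements determine the bilinear form
\[
\Phi(f,g)=\sum_\bb z_\bb f(\bb)g(\bb)
\]
on multilinear polynomials of degree at most $t$. By the claim, its kernel consists exactly of the polynomials that vanish on $X$. Apply the claim again, to sets of at most $\sigma+1$ points of $\{0,1\}^j$. It shows that $\cc\in\{0,1\}^j$ is an initial segment of a point of $X$ if and only if every kernel polynomial involving only the first $j$ variables vanishes at $\cc$.

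This condition is checked by linear algebra in dimension $m^{\OO(t)}$. We find $X$ by extending initial segments one bit at a time, testing at most $2\sigma$ candidates of each length. (If more than $\sigma$ pass, the input is invalid and we stop.) Then $z_\bb=\Phi(f_\bb,1)$, where $f_\bb$ is one at $\bb$ and zero on the rest of $X$.
\end{proof}

Let $\x'$ be the vector indexed by $\{0,1\}^\ell$ that is obtained by summing $\x$ over all suffixes. When the prefixes of the items are distinct, $\x'$ lists every value together with its prefix.

\begin{algorithm}[ht]
\caption{Value and Prefix Identification}\label{alg:prefix}
\begin{algorithmic}[1]
\STATE For each group $G$, find a smallest $F\in\F$ with $\y_G\in V_F$. List the coefficients of $\y_G$ in the basis $\{\col(\cc):\cc\in F\}$ as the values in $G$. If there is no such $F$, list nothing.
\STATE For each cell and each $w_2<j\le\ell$, take the measurement of $\C_2$ on that cell with bit $j$ equal to one. Use the bit test on the values listed in the cell to assign bit $j$ to each of them. Set undecided bits to zero.
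\STATE Form $\hat\x$ by adding each listed value at the prefix assigned to it.
\STATE In each region, recover $\x'-\hat\x$ from its $\C_3$ measurements by Lemma~\ref{lem:correct}. Add $\hat\x$ and output the result.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Weak Recovery of Values and Prefixes]\label{thm:prefix}
Suppose the prefixes of the items are uniformly random and distinct. Then Algorithm~\ref{alg:prefix} outputs $\x'$ with probability $1-\OO(1/k)$, using $k^{1+o(1)}$ operations.
\end{thm}
\begin{proof}
There are at most $k$ groups, cells and regions of each kind, and each takes $k^{o(1)}$ operations. We turn to correctness.

\emph{A sufficient condition.} Call a set $T$ of at most $u$ items \emph{misleading} if, for some $F\in\F$, the space $V_F$ contains $\sum_{i\in T}v_i\col(\cc_i)$ but not all of the vectors $\col(\cc_i)$, $i\in T$. A group is \emph{bad} if it has more than $u$ items, or its list of inner labels is not rigid, or it contains a misleading set. A cell is \emph{bad} if it contains a bad group, or if one of its items is blocked in the set of its items. Adding an item to a bad cell leaves it bad.

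If $G$ is not bad, its true inner labels form a feasible $F$ in Step 1, and every feasible $V_F$ contains their span. Their vectors are independent, so a smallest $F$ has the same size and the same span. By rigidity, it is the true set. Thus Step 1 lists the values in $G$ correctly. It follows that $\hat\x$ agrees with $\x'$ on every cell that is not bad.

In any cell, at most $u\nu/\mu\le4L^3$ values are listed. Let $J=\lceil L\rceil$. Suppose that every cell has at most $4L^3$ items and every region has fewer than $J$ bad cells. Then $\x'-\hat\x$ has at most $8L^3(J-1)\le\sigma$ nonzero entries in each region, and Step 4 succeeds.

\emph{Independent prefixes.} Suppose for now that the prefixes are independent and uniform, and fix a group. By the Chernoff bound, it has more than $u$ items with probability at most $e^{-\mu/(3q^2)}\le e^{-q/3}$. Given that it has at most $u$ items, Lemma~\ref{lem:rigid} applies to their inner labels.

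To count misleading sets of size $s$, fix $F$ and an ordered list of $s$ inner labels, one of whose vectors is outside $V_F$. Once the other $s-1$ coefficients are chosen, at most one coefficient for that vector puts the sum in $V_F$. The values are distinct, so at most $k^{s-1}$ ordered tuples of distinct items give a sum in $V_F$. Each tuple falls in the group, with the given inner labels, with probability $(2^{-w_1}q^{-r})^s$. Sum over $F$ and the $q^{rs}$ lists, and divide by the $s!$ orderings. The expected number of misleading sets in the group is at most
\[
|\F|\sum_{s\ge1}\frac{\mu^s}{k\,s!}\le\frac{|\F|e^\mu}{k}=k^{-1+o(1)} .
\]
A group is therefore bad with probability at most $2e^{-q/3}$.

A cell has at most $2L^3$ groups. By Lemma~\ref{lem:blocked} and symmetry, a given cell contains a blocked item with probability at most $16(\nu^2+\nu)2^{-w_2}=\OO(L^9/k)$. So it is bad with probability at most
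\[
4L^3e^{-q/3}+\OO(L^9/k)\le2^{-q/3}.
\]
By \eqref{eq:NA}, any $J$ given cells are all bad with probability at most $2^{-qJ/3}$.

\emph{Distinct prefixes.} Put $N'=2^\ell$, so that $k/N'\le k^{-\delta}$. Fix $J$ cells, containing $Y$ prefixes in total. Specify exactly which $s\le4L^3J$ items lie in them, and the prefixes of these items. With distinct prefixes, this configuration has probability
\[
\frac{(N'-Y)_{k'-s}}{(N')_{k'}}\le\Big(1-\frac Y{N'}\Big)^{k'-s}(N'-k)^{-s},
\]
where $(a)_j$ denotes the falling factorial. This is at most $(1-k/N')^{-s}\le2$ times its probability with independent prefixes. Hence the probability that the $J$ cells are all bad and each has at most $4L^3$ items is at most $2\cdot2^{-qJ/3}$.

The Chernoff bound remains valid for sampling without replacement \cite{Hoeffding}, so a given cell has more than $4L^3$ items with probability at most $e^{-2L^3/3}$. A region has at most $2^{\sqrt q+1}$ cells. The sufficient condition therefore fails with probability at most
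\[
ke^{-2L^3/3}+2k\big(2^{\sqrt q+1-q/3}\big)^J=\OO(1/k).\qedhere
\]
\end{proof}

\subsection{Suffix Inference}

Once the prefixes are known, each block $P_a$ partitions the items into known bins, according to the pattern $\bb_i(P_a)$. For every bin and every suffix position $j$, the codebook $\D_a$ gives the sum of the values in that bin whose $j$th bit is one.

\begin{algorithm}[ht]
\caption{Suffix Inference, run for each position $\ell<j\le n$}\label{alg:suffix}
\begin{algorithmic}[1]
\STATE Mark all items as undecided. Perform Steps 2 and 3 for $a=0,1,\dots,h+1$.
\STATE For each bin of $P_a$, take the measurement of $\D_a$ on that bin with bit $j$ equal to one. Subtract the contributions of the items already decided.
\STATE In each bin, let $T$ be the set of undecided items. Apply the bit test to every item of $T$, and record the bits that it returns.
\end{algorithmic}
\end{algorithm}

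\begin{thm}[Weak Recovery of Suffixes]\label{thm:suffix}
Suppose the prefixes are uniformly random and distinct, and $\x'$ is given. With probability $1-\OO(k^{-1/4})$ over the prefixes, Algorithm~\ref{alg:suffix} recovers $\x$ for every choice of the suffixes. It uses $n\cdot\poly(k)$ operations.
\end{thm}
\begin{proof}
There are $\OO(nkh)$ bit tests, which gives the running time. Since $n>\ell$, we have $2^\ell=2^{5h^2}\ge k^3$. Independent prefixes are thus distinct with probability at least $1-1/k$, and conditioning on this event at most doubles the failure probability. We may therefore assume that the prefixes are independent.

Let $U_0$ be the set of all items. Partition $U_a$ into bins by $P_a$, and let $U_{a+1}$ be the set of items blocked in their bins. Blocking is preserved by supersets. By induction, the items undecided before round $a$ all lie in $U_a$, for every $j$ and all suffixes. So it suffices to show that $U_{h+2}$ is empty, and no union bound over $j$ is needed. The set $U_a$ depends only on the bits in $P_0,\dots,P_{a-1}$, so Lemma~\ref{lem:blocked} applies conditionally in each round.

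Let $\kappa_a=2^{4h-2a}$, so that $|U_0|\le\kappa_0$. Suppose that $a<h$ and $|U_a|\le\kappa_a$. Round $a$ has $B=16\sqrt{\kappa_a}$ bins and $\kappa_a\ge256$, so $\lambda^2+\lambda\le\kappa_a/128$. Hence $|U_{a+1}|$ has mean at most $\kappa_a/8$ and variance at most $\kappa_a^{3/2}/8$. By Chebyshev's inequality, it exceeds $\kappa_{a+1}=\kappa_a/4$ with probability at most $8\kappa_a^{-1/2}$. Summing over $a<h$ shows that $|U_h|\le4^h$, except with probability at most $8\cdot2^{-h}$.

The last two rounds have $4^h$ bins each. If $|U_h|\le4^h$, then $\E|U_{h+1}|\le32$. Given $U_{h+1}$, and with $\lambda=|U_{h+1}|/4^h$, the set $U_{h+2}$ is nonempty with probability at most $\min\{1,16(\lambda^2+\lambda)\}\le32\lambda$. The total failure probability is at most $8\cdot2^{-h}+1024\cdot4^{-h}=\OO(k^{-1/4})$.
\end{proof}

\section{Recovery Bounds}\label{sec:bounds}

We now count the measurements, combine the guarantees of Section~\ref{sec:alg}, and prove the converse bounds. The codebook $\C_1$ has
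\[
rq2^{w_1}=k\cdot\frac{rq}\mu=\big(1+\OO(d/q)\big)k
\]
rows. The codebook $\C_2$ has at most $2\ell k/L^3=\OO(k/L)$ rows. Since $\sqrt q=\Theta(L^{1/16})$, the codebook $\C_3$ has at most
\[
(2\ell)^{2t}\,k2^{-\sqrt q}=k\,2^{\OO(\log^2L)-\sqrt q}=\OO(k/L)
\]
rows. Since $4^h\le4\sqrt k$, the suffix codebooks together have
\[
2(n-\ell)\sum_a2^{|P_a|}\le68\cdot4^h(n-\ell)\le272\sqrt k\,(n-\ell)
\]
rows.

\medskip\noindent\textbf{\emph{Upper Bounds.}}
In the following theorem, $o(1)$ refers to $N\to\infty$ and is uniform in $k$ and in the values.

\begin{thm}[Main Theorem]\label{thm:main}
Fix $0<\delta<1$, and let $1\le k\le N^{1-\delta}$. There are explicit stacks of summary codebooks, and deterministic decoders, that recover a random distinguishable $k$-sparse vector with probability $1-o(1)$, with either of the following costs:
\begin{enumerate}
\item $M\le(1+o(1))k+\OO(\sqrt k\log N)$ measurements and $\poly(k\log N)$ operations;
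\item $M\le(1+o(1))k+(2+o(1))\log N$ measurements and $2^k\,\poly(k\log N)$ operations.
\end{enumerate}
More precisely, for $k\ge k_0(\delta)$ the matrix $A$ of Section~\ref{sec:meas} has
\begin{equation}\label{eq:precise}
M\le\Big(1+\OO\Big(\frac{\log\log k}{(\log k)^{1/8}}\Big)\Big)k+272\sqrt k\log N
\end{equation}
rows, and Algorithms~\ref{alg:prefix} and~\ref{alg:suffix} fail with probability $\OO(k^{-1/4})$.
\end{thm}
\begin{proof}
The count above gives \eqref{eq:precise}. If $\ell=n$, then $\x'=\x$ and Theorem~\ref{thm:prefix} suffices. If $\ell<n$, the prefixes are distinct with probability at least $1-k^22^{-\ell}\ge1-1/k$. Conditionally on this, they are uniformly random and distinct, so Theorems~\ref{thm:prefix} and~\ref{thm:suffix} apply. This proves the last assertion.

For part 2, build the prefix codebooks with $K=\max(k,\lceil\sqrt n\rceil)$ in place of $k$. This is allowed, because our analysis only needs an upper bound on the number of items. They have $(1+o(1))K$ rows and give all the values with probability $1-\OO(1/K)$. Add the complete codebook of order one, which has $2n$ rows. As in Mix and Match, find the items whose $j$th bit is one by searching for the unique subset with the measured sum.

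Part 1 follows from \eqref{eq:precise} when $k>\log n$, and from part 2 when $k\le\log n$, since then $2^k\le\log N$.
\end{proof}

Only the prefixes have to be random. With general binary matrices, this randomness can be supplied by the matrix.

\begin{cor}[Arbitrary Supports]\label{cor:any}
For all sufficiently large $k$ and all $N\ge k$, there is a random binary matrix satisfying \eqref{eq:precise} from which every fixed distinguishable $k$-sparse vector is recovered with probability $1-\OO(k^{-1/4})$. Storing the matrix, computing a column and decoding all cost $\poly(k\log N)$.
\end{cor}
\begin{proof}
Let $\phi:\{0,1\}^n\to\{0,1\}^{5h^2}$ be uniform and $k$-wise independent. For example, truncate the values of a random polynomial of degree less than $k$ over a sufficiently large binary field. Build $A$ for labels of length $5h^2+n$, with $\delta=1/2$, and assign to $\bb$ the column labeled $(\phi(\bb),\bb)$. The suffix has length $n$, so \eqref{eq:precise} holds. The prefixes of the items are independent and uniform, and they are distinct with probability at least $1-1/k$. Condition on this event and apply Theorems~\ref{thm:prefix} and~\ref{thm:suffix}.
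\end{proof}

Some randomness is necessary. Distinguishability is preserved by small changes of the values. A single matrix that recovers all distinguishable $k$-sparse vectors must therefore have every $k$ columns independent. For a binary matrix this requires $\Omega(k\log(N/k)/\log k)$ rows \cite{BM}.

\medskip\noindent\textbf{\emph{Lower Bound for All Decoders.}}
The next result shows that the term $(1+o(1))k$ is sharp, and that part 2 of Theorem~\ref{thm:main} has the optimal order.

\begin{thm}
Suppose a binary $M\times N$ matrix and a measurable decoder recover, with probability at least $1/2$, every distinguishable list of $k$ values placed at random distinct labels. Then $M\ge\max(k,\log N-3)$.
\end{thm}
\begin{proof}
Draw the values uniformly from $[0,1]^k$, so that they are almost surely distinguishable, and fix the labels. If $M<k$, the map from values to measurements has a nonzero kernel vector. Each line in that direction contains at most one correctly decoded list, so the decoder succeeds with probability zero. Hence $M\ge k$.

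Now fix the values. Each measurement has at most $2^k$ possible outcomes, and there are $(N)_k\ge(N/e)^k$ equally likely signals. Thus $2^{kM}\ge\frac12(N/e)^k$, which gives $M\ge\log N-3$.
\end{proof}

\noindent\textbf{\emph{Lower Bound for Efficient Decoders.}}
We use the pseudorandomness of subset sum, studied by Impagliazzo and Naor \cite{IN}, with the following parameters.

\begin{hyp}
Fix any $1/2<\gamma<1$, and let $s=\lceil k^\gamma\rceil$ and $Q=4^k$. Let $g\in\Z_Q^s$, $\alpha\in\{0,1\}^s$ and $v\in\Z_Q$ be independent and uniform. No circuits of size $\poly(k)$ distinguish $(g,\alpha\cdot g\bmod Q)$ from $(g,v)$ with advantage $1/\poly(k)$ for infinitely many $k$.
\end{hyp}

These instances have $s$ numbers of $\Theta(s^{1/\gamma})$ bits, where $1<1/\gamma<2$. The known polynomial time attacks on low density instances need $s^{2-o(1)}$ bits \cite{LO,JW}. The hypothesis is unproved, and it is used only in the next theorem. The proof replaces the values by indistinguishable ones for which the measurements carry little information, as in the lossy functions of Peikert and Waters \cite{PW}.

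\begin{thm}\label{thm:hard}
Assume the Subset Sum Hypothesis, and fix $\epsilon,\delta\in(0,1/2)$. Let $N=N(k)$ satisfy $k\le N^{1-\delta}$ and $\log N\le\poly(k)$. Consider binary $M\times N$ matrices, possibly randomized, whose columns are computable in time $\poly(k)$. Suppose a decoder running in time $\poly(k)$ recovers, with probability at least $1/2$, every distinguishable list of $k$ integers from $[0,4^k)$ placed at random distinct labels. Then, for all sufficiently large $k$,
\[
M\ge k^{1/2-\epsilon}\log N .
\]
\end{thm}
\begin{proof}
Suppose $M<k^{1/2-\epsilon}\log N$ for infinitely many $k$. Take $\gamma=(1+\epsilon)/2$, with $s$ and $Q$ as in the hypothesis. Consider the following efficient experiment on a list $v_1,\dots,v_k\in\{0,\dots,Q-1\}$. Choose random distinct labels, compute the measurements, and run the decoder for its allotted time. Accept if the support of its output is the set of chosen labels.

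First let the values be independent and uniform. Each nontrivial relation with coefficients in $\{0,\pm1\}$ holds with probability at most $1/Q$. The list is thus distinguishable with probability at least $1-(3/4)^k$, and the experiment accepts with probability at least $1/2-o(1)$.

Next let $v_i=\alpha_i\cdot g\bmod Q$, with one uniform $g$ and independent uniform $\alpha_i\in\{0,1\}^s$. Over the integers, $v_i=\alpha_i\cdot g-c_iQ$ with $0\le c_i<s$. Every binary measurement then has the form
\[
\sum_{j=1}^s\beta_jg_j-\beta_0Q,\qquad\beta_0,\dots,\beta_s\in\{0,1,\dots,ks\}.
\]
Condition on $g$ and on the random choices of the matrix and the decoder. The measurement vector has at most $(ks+1)^{(s+1)M}$ possible outcomes. The set of labels is still uniform among $\binom Nk\ge N^{\delta k}$ possibilities. Since $(s+1)M\log(ks+1)=o(k\log N)$, the experiment accepts with probability $o(1)$.

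For $0\le i\le k$, consider the list whose first $i$ values are subset sums of $g$ as above and whose other values are uniform. For some $i\ge1$, the acceptance probabilities for $i-1$ and $i$ differ by at least $1/(3k)$. Given a challenge $(g,v)$, put $v$ in position $i$, sample the other positions accordingly, and run the experiment. This distinguishes the two distributions in the hypothesis with advantage at least $1/(3k)$, a contradiction.
\end{proof}

To compare the bounds, let $\log N=\Theta(k^\theta)$ for a fixed $\theta>0$. Without a time limit, bounded oversampling by binary measurements is possible exactly when $\theta\le1$. With a polynomial time decoder, summaries give an oversampling factor of $1+o(1)$ for $\theta<1/2$ and a bounded factor for $\theta=1/2$. For $\theta>1/2$, under the Subset Sum Hypothesis, the best factor attainable by efficient binary schemes is $k^{\theta-1/2+o(1)}$, and summaries attain it.

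\end{document}
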